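# The cost of approximating the cut-norm and the maximum cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Cn\le m\le n^2/20$ and $0<\epsilon\le 1/C$, where $C$ is an absolute constant, and put $k=\min\{n,\,n^2/(\epsilon^2m)\}$. We show that $\Theta(k)$ levels of the sum-of-squares hierarchy are necessary and sufficient to estimate, within $\epsilon m$, the maximum cut of every graph with $n$ vertices and $m$ edges. Assuming the randomized Gap Exponential Time Hypothesis, we show that the optimal running time for this task is $2^{\Theta(k)}$, provided the parameters vary regularly with $n$ and $k/\log n\to\infty$. The same holds for the cut-norm of matrices with at most $m$ nonzero entries, all $\pm1$. Under the same hypothesis and regularity conditions, the known $n^{O(\log n/\epsilon^2)}$ algorithm for free games is optimal, up to the constant in the exponent, for $\sqrt{\log n/n}\le\epsilon\le 1/C$.

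Keywords: cut-norm, maximum cut, sum of squares, free games.

AMS Subject Classification: 68Q17, 15A60, 90C22

## 1 The main results

For a real matrix $A$, let $\|A\|_C$ denote its *cut-norm*, the largest absolute value of the sum of the entries of a submatrix. For a graph $G$, let $mc(G)$ denote the largest number of edges in a cut. All our graphs are simple and unweighted unless stated otherwise.

Frieze and Kannan [10] approximated every bounded $n$ by $n$ matrix, within $\epsilon n^2$ in the cut-norm, by a matrix of rank $O(1/\epsilon^2)$. A search in this dimension then estimates $\|A\|_C$ or $mc(G)$ within $\epsilon n^2$. For the maximum cut, the exponential part of the running time was later brought down to $2^{O(1/\epsilon^2)}$, see [17], [22].

Alon [3] studied binary matrices with $m$ ones, where the appropriate error is $\epsilon m$. He observed that rank $n^2/(\epsilon^2m)$ suffices, proved that rank $\Omega(n^2/m)$ may be needed for a small fixed $\epsilon$, and asked whether the factor $1/\epsilon^2$ is necessary. A lower bound on the rank limits only one method of computing cuts. Here we ask whether any algorithm can improve on the exponent

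$$k=\min\Big\{n,\ \frac{n^2}{\epsilon^2m}\Big\}.$$

The lower bounds we know of fall short of this even for dense graphs. Yaroslavtsev [22] notes a bound of $2^{\Omega(1/\sqrt\epsilon)}$ under the Exponential Time Hypothesis. Blowing up a hard instance of bounded degree gives the exponent $\min\{n,n^2/(\epsilon m)\}$, which is $1/\epsilon$ in the dense case. The dependence on the density for fixed $\epsilon$ is studied in [9], and a related trade-off for weighted instances in [14].

We use the randomized form of the Gap Exponential Time Hypothesis, *Gap-ETH* [7], [16]. It asserts that for some $\delta>0$, no randomized algorithm distinguishes, in time $2^{\delta s}$, satisfiable 3-CNF formulas with $s$ clauses from those in which at most $(1-\delta)s$ clauses can be satisfied. Randomized algorithms are required to succeed with probability $2/3$.

The range of our parameters is

$$Cn\le m\le n^2/20,\qquad 0<\epsilon\le 1/C. \tag{1}$$

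In lower bounds on running time the parameters are functions of $n$. We call them *admissible* if they are computable in time polynomial in $n$, $k(n)/\log n\to\infty$, and $k(n+1)\le 2k(n)$ for all large $n$.

**Theorem 1.1** *There are absolute constants $c,C>0$ with the following properties.*

*(i) Assume Gap-ETH, and let $m(n),\epsilon(n)$ be admissible and satisfy (1) for all large $n$. Then no randomized algorithm running in time $2^{ck}$ estimates $mc(G)$ within $\epsilon m$ for all graphs with $n$ vertices and $m$ edges. The same holds for the cut-norm of $n$ by $n$ matrices with entries in $\{0,1,-1\}$, at most $m$ of them nonzero.*

*(ii) In the range (1), both problems can be solved in time $2^{O(k)}n^{O(1)}$.*

Take, for example, $m=\lfloor n^2/20\rfloor$ and $\epsilon=1/\lceil\log n\rceil$. It follows that under Gap-ETH the maximum cut cannot be estimated within $\epsilon n^2$ in time $2^{o(1/\epsilon^2)}n^{O(1)}$.

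For the sum-of-squares hierarchy no hypothesis is needed. A *pseudo-expectation of level $t$* is a linear functional $\tilde E$ on the real functions on $\{-1,1\}^n$ such that $\tilde E1=1$ and $\tilde Eh^2\ge0$ for every polynomial $h$ of degree at most $t$. Let $sos_t(G)$ be the maximum of $\tilde E\sum_{uv\in E(G)}(1-x_ux_v)/2$ over all such functionals. This is an upper bound on $mc(G)$.

**Theorem 1.2** *There are absolute constants $c,C>0$ such that the following holds whenever $n,m,\epsilon$ satisfy (1).*

*(i) Some graph $G$ with $n$ vertices and $m$ edges has $sos_t(G)>mc(G)+\epsilon m$ for all $1\le t\le ck$.*

*(ii) Every such graph has $sos_t(G)\le mc(G)+\epsilon m$ for all $t\ge Ck$.*

The method extends to larger alphabets. In a *free game* two cooperating players, who cannot communicate, receive independent uniform questions from $[n]$. Each returns an answer from $[q]$, and a given table assigns a payoff in $[0,1]$ to the questions and answers. The *value* is the largest possible expected payoff.

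The value can be estimated within $\epsilon$ in time $q^{O(\log q/\epsilon^2)}(nq)^{O(1)}$, see [22] and the correction in [16]. In terms of the size $S$ of the table, Aaronson, Impagliazzo and Moshkovitz [1] gave the upper bound $S^{O(\log S/\epsilon^2)}$ and the conditional lower bound $S^{\tilde\Omega(\log S/\epsilon)}$, and asked which dependence on $\epsilon$ is correct. Golowich [12] recently came close to the upper bound, with a conditional lower bound of the form $S^{(\log S/\epsilon^2)^{1-c}}$. This is the closest earlier result to ours, and it allows alphabets of polynomial size. Under Gap-ETH we obtain the exact order of the exponent, for alphabets of size two and up.

**Theorem 1.3** *Assume Gap-ETH. There are absolute constants $c,C>0$ with the following property. Let $q(n)\ge2$ and $0<\epsilon(n)\le1/C$ satisfy $\log q\le\epsilon^2n$, and suppose they are admissible with $k=(\log q)^2/\epsilon^2$. Then no randomized algorithm running in time $2^{ck}$ estimates, within $\epsilon$, the value of every free game with $n$ questions and $q$ answers for each player.*

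The new results are the lower bounds. Part (ii) of Theorem 1.1 is a variant of the arguments in [10], [18], and part (ii) of Theorem 1.2 follows from correlation rounding [4], [14]. We include their short proofs. Logarithms are in base 2, and the constants have not been optimized.

## 2 Proofs

Write $\|W\|_{\infty\mapsto1}$ for the maximum of $z^tWy$ over sign vectors $z,y$.

A *system* is a list of equations $x_ax_{a'}=\sigma_e$ in $N$ sign variables, where $a\ne a'$, $\sigma_e=\pm1$, and each variable occurs at most $\Delta$ times. For an equation $e$ put $v_e(x)=x_a+\sigma_ex_{a'}$, and let

$$Q(x)=\sum_e v_e(x)^2 .$$

Thus $Q(x)$ is four times the number of satisfied equations, and $Q(x)\le2\Delta N$. We start from two consequences of known results.

**Lemma 2.1** *There are absolute constants $\Delta\ge4$ and $\gamma>0$ such that:*

*(i) Under Gap-ETH, no randomized algorithm estimates $\max Q$ within $\gamma N$ in time $2^{\gamma N}$.*

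*(ii) For every large $N$ there are a system and a pseudo-expectation of level $\lfloor\gamma N\rfloor$ with $\tilde EQ\ge\max Q+\gamma N$.*

**Proof:** Part (i) follows from the standard gap-preserving reductions of linear size from 3-SAT to maximum cut in bounded degree [19].

For part (ii), take $C_0s$ random equations, each prescribing the product of four out of $s$ sign variables, where $C_0$ is a large constant. With high probability no assignment satisfies more than $0.6C_0s$ of them. By the theorem of Grigoriev [13] and Schoenebeck [20], with high probability there is also a pseudo-expectation of level $\Omega(s)$ giving every product its prescribed value. Delete the equations containing a variable that occurs more than $\Delta$ times. For large $\Delta$, with probability at least $1/2$ this removes at most $0.1C_0s$ equations. Every assignment then violates at least $0.3C_0s$ of the remaining ones.

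Write a remaining equation as $y_1y_2y_3y_4=-1$, where each $y_j$ is a variable or its negative. Replace it by the sixteen equations $a_iy_j=H_{ij}$, where $a_1,\dots,a_4$ are new variables and $H$ is the Sylvester-Hadamard matrix of order 4. The best choice of $a$ satisfies

$$8+\tfrac12\|Hy\|_1=11-y_1y_2y_3y_4$$

of them. This choice is a function of four variables. Substituting it gives a pseudo-expectation of level $\Omega(s)$ under which every group of sixteen has value 12, whereas every assignment has value at most 10 on at least $0.3C_0s$ groups. Take $s=\lfloor N/(1+4C_0)\rfloor$ and add unused variables. $\square$

Fix $\eta>0$ so that $1/\eta$ is a power of 2 and $1470\Delta^2\eta^2\le\gamma/2$. Constants below may depend on $\Delta,\gamma,\eta$, and $N$ is assumed large. The next lemma expresses a square, approximately, as a sum of absolute values. Put

$$\Theta=\{\pm(j-\tfrac12)\eta:\ 1\le j\le\eta^{-2}\},\qquad \phi(s)=\eta\sum_{\theta\in\Theta}|s+\theta|-\eta^{-2}.$$

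**Lemma 2.2** *For every real $s$,*

$$s^2-\eta^2(1+s^4)\le\phi(s)\le s^2\qquad\text{and}\qquad 0\le\phi(s)\le2|s|/\eta.$$

**Proof:** For $\theta>0$ we have $|s+\theta|+|s-\theta|=2\theta+2(|s|-\theta)_+$. Hence, with $r$ ranging over the integers between $0$ and $\eta^{-2}$,

$$\phi(s)=2\eta\sum_{j=1}^{\eta^{-2}}\big(|s|-(j-\tfrac12)\eta\big)_+=\max_r\,(2r\eta|s|-r^2\eta^2)=s^2-\min_r\,(|s|-r\eta)^2.$$

The minimum is at most $\eta^2$ if $|s|\le1/\eta$, and at most $s^2\le\eta^2s^4$ otherwise. The bounds $0\le\phi(s)\le 2|s|/\eta$ follow from the first expression. $\square$

Our plan is as follows. We rotate the vector $(v_e)$ in blocks of size $b$, which preserves $Q$, and use Lemma 2.2 to replace the squares by absolute values. The result is a matrix with $O(N)$ rows and columns and $O(Nb)$ nonzero entries, all $\pm1$, in which the original gap has grown to order $N\sqrt b$. The relative gap is thus $1/\sqrt b$, and this accounts for the factor $1/\epsilon^2$.

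Embeddings of $\ell_2$ into $\ell_1$ have been used to transfer lower bounds between matrix norms in [5], [15], and Khinchin's inequality plays a related role in [3]. The use of a Hadamard matrix with random signs is taken from [2].

Let $b$ be a power of 4 with $b_0\le b\le N$, where $b_0=4/\eta^2$. Partition the equations into at most $2\Delta$ matchings, and cut each matching into *blocks* of size $b$, the last one possibly smaller. Let $H$ be a Hadamard matrix of order $b$, and assign distinct columns of $H$ to the equations of each block. Choose independent random signs $\xi_e$. With each block associate the $b$ linear forms

$$\frac1{\sqrt b}\sum_{e\text{ in the block}}H_{je}\,\xi_e\,v_e(x),\qquad 1\le j\le b.$$

Denote all these forms by $\ell_1,\dots,\ell_p$. Then $p\le\Delta N/2+2\Delta b\le3\Delta N$, and by orthogonality

$$\sum_{i=1}^p\ell_i(x)^2=Q(x). \tag{2}$$

Define a matrix $W$ with a row for each pair $(i,\theta)\in[p]\times\Theta$. It has a column for each variable, and $\sqrt b/\eta$ *extra* columns for each block. In the variable columns, row $(i,\theta)$ contains the coefficients of $\sqrt b\,\ell_i$. In the first $|\theta|\sqrt b$ extra columns of its block it contains the sign of $\theta$; note that $|\theta|\sqrt b$ is an integer. Its other entries are zero. Since the blocks are matchings, all entries lie in $\{0,1,-1\}$. Put

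$$val(W)=\frac{\eta}{\sqrt b}\,\|W\|_{\infty\mapsto1}-p\eta^{-2}.$$

**Lemma 2.3** *Always $val(W)\le\max Q$. With probability at least $0.9$, $val(W)\ge\max Q-\gamma N/2$.*

**Proof:** Fix the signs of the columns, and let $x$ be their restriction to the variables. With the best choice of row signs, rows $(i,\theta)$ and $(i,-\theta)$ contribute

$$\sqrt b\,\big(|\ell_i(x)+u|+|\ell_i(x)-u|\big)$$

for some $u$ with $|u|\le|\theta|$. This is nondecreasing in $|u|$, so it is optimal to give all extra columns the sign $+1$. Therefore

$$val(W)=\max_x\sum_i\phi(\ell_i(x)).$$

The upper bound follows from Lemma 2.2 and (2).

Now let $x$ maximize $Q$. Each $\ell_i(x)$ is a sum of independent random signs with coefficients whose squares add up to at most 4. Its fourth moment is therefore at most 48. Thus the nonnegative variable $Q(x)-\sum_i\phi(\ell_i(x))$ has expectation at most $49\eta^2p\le147\Delta\eta^2N$, and Markov's inequality completes the proof. $\square$

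We next pass from $W$ to a graph of the prescribed size. Put $\epsilon'=\max\{\epsilon,\sqrt{n/m}\}$, so that $\epsilon'^2=n^2/(mk)$.

**Lemma 2.4** *There is a constant $C'$ with the following property. Suppose that (1) holds with $C\ge C'$, and that $k\ge C'N$. Then one can choose $b$ as above and $\lambda>0$, depending only on $n,m,N$, so that*

$$\lambda N\sqrt b\ge12\epsilon'm/\gamma. \tag{3}$$

*Given $W$, one can construct, in randomized time polynomial in $n$, a graph $G$ and a number $a$ such that with probability at least $0.9$, $G$ has $n$ vertices and $m$ edges and*

$$\big|\,mc(G)-a-\lambda\|W\|_{\infty\mapsto1}\big|\le2\epsilon'm. \tag{4}$$

*If a pseudo-expectation $\tilde E$ of level $t\ge1$ in the signs $z,y$ is fixed in advance, the same probability bound holds with the additional requirement*

$$sos_t(G)\ge a+\lambda\tilde E(z^tWy)-2\epsilon'm. \tag{5}$$

*One can likewise construct an $n$ by $n$ matrix $A$ with entries in $\{0,1,-1\}$ which, with probability at least $0.9$, has at most $m$ nonzero entries and satisfies $\big|\,\|A\|_C-\lambda\|W\|_{\infty\mapsto1}\big|\le2\epsilon'm$.*

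**Proof:** We first define a weighted graph $F$, with two vertices $u^+,u^-$ for each row or column $u$ of $W$. For a block, let $U$ be its set of rows, and let $V$ consist of its variables and its extra columns. Put a complete graph with unit weights on the $2|U|$ vertices belonging to $U$, and another on those belonging to $V$. For $u\in U$, $v\in V$ and signs $\sigma,\tau$, give the pair $u^\sigma v^\tau$ weight $(1-\sigma\tau W_{uv})/2$. Add these weights over all blocks.

All weights of $F$ are at most $\Delta$. There are $p/b$ blocks, each with $|U|,|V|=O(b)$. Hence, for a constant $C_1\ge1$, the graph $F$ has at most $C_1N$ vertices and total weight at most $C_1Nb$, and $W$ has at most $C_1Nb/4$ nonzero entries.

Describe a cut of $F$ by signs $\chi$, and put

$$\alpha_u=\frac{\chi(u^+)-\chi(u^-)}2,\qquad S_U=\sum_{u\in U}\frac{\chi(u^+)+\chi(u^-)}2,$$

with $S_V$ defined in the same way. The weighted sum of the products of signs over the edges of one block is

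$$(2S_U^2-|U|)+(2S_V^2-|V|)+2S_US_V-2\sum_{u\in U,v\in V}W_{uv}\alpha_u\alpha_v.$$

The weight of the cut is therefore

$$a_0+\sum_{u,v}W_{uv}\alpha_u\alpha_v-\sum_{\rm blocks}(S_U^2+S_US_V+S_V^2), \tag{6}$$

where $a_0$ is a known number independent of the cut. The last sum is nonnegative, and it vanishes if $\chi(u^-)=-\chi(u^+)$ for all $u$. Hence $mc(F)=a_0+\|W\|_{\infty\mapsto1}$.

Let $b$ be the least power of 4 which is at least $\max\{b_0,Nm/n^2\}$. By (1), $b\le N$. Define

$$L=\Big\lfloor\frac n{2C_1N}\Big\rfloor,\qquad \lambda=\frac m{20\Delta C_1^2Nb},\qquad \rho=\frac\lambda{L^2}.$$

For large $C'$ we have $L\ge n/(4C_1N)$, and hence $\rho\le1/\Delta$. Moreover,

$$b\epsilon'^2\le\max\{b_0\epsilon'^2,\,4N/k\}\le b_0/C'.$$

As $\lambda N\sqrt b=m/(20\Delta C_1^2\sqrt b)$, this gives (3) for large $C'$.

Replace every vertex of $F$ by $L$ copies. Join copies of distinct vertices independently, with probability $\rho$ times the corresponding weight. The resulting graph has at most $n/2$ vertices and, in expectation, at most $m/20$ edges. The expected size of a cut is affine in the average sign of each set of copies, so its maximum is $\lambda\,mc(F)$.

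By Bernstein's inequality, the size of a fixed cut deviates from its expectation by more than $2\sqrt{nm}$ with probability at most $2e^{-n}$. There are at most $2^{n/2}$ cuts. Thus with probability at least $0.94$ there is no such deviation and there are at most $m$ edges. Place the missing edges in a bipartite graph on the unused vertices, which is possible since $m\le n^2/20$. Then (4) holds, with $a$ equal to $\lambda a_0$ plus the number of added edges.

For (5), give all copies of $u^+$ the sign variable of $u$, give all copies of $u^-$ its negative, and fix a proper 2-coloring of the added part. This substitution preserves the level of $\tilde E$. The value it gives to the sampled edges is a sum of independent variables in $[0,1]$, whose mean is $\lambda(a_0+\tilde E(z^tWy))$ by (6). One more application of Bernstein's inequality gives (5).

Finally, the cut-norm of

$$\begin{pmatrix}W&-W\\-W&W\end{pmatrix}$$

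is $\|W\|_{\infty\mapsto1}$. To obtain $A$, repeat each row and column $L$ times, retain each entry with probability $\rho$, and pad with zeros. The same estimates apply. $\square$

**Proof of Theorem 1.1:** (i) Suppose such an algorithm exists. By taking a median we may assume that it errs with probability at most $0.01$. Given a system in $N$ variables, find the least $n$ with $k(n)\ge C'N$. Admissibility gives $k(n)\le2C'N$ and $n=2^{o(N)}$.

Construct $W$, and then $G$ or $A$, and run the algorithm. By Lemma 2.4 we learn $\|W\|_{\infty\mapsto1}$ within $3\epsilon'm/\lambda\le\gamma N\sqrt b/4$. By Lemma 2.3 we then know $\max Q$ within $3\gamma N/4$. The probability of failure is at most $0.21$, and the running time is $2^{2cC'N+o(N)}$. For $c<\gamma/(2C')$ this contradicts Lemma 2.1(i).

(ii) If $k=n$, use exhaustive search. Otherwise, both problems reduce to maximizing $x^tMx$ over the vertices of $[-1,1]^\nu$ or $[0,1]^\nu$. Here $\nu\le2n$, and $M$ is symmetric with zero diagonal and Frobenius norm $\|M\|_F=O(\sqrt m)$.

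Let $K$ be a positive integer and put $\tau=\|M\|_F/\sqrt K$. At most $K$ eigenvalues $\mu_i$ of $M$ exceed $\tau$ in absolute value. Let $u_i$ be corresponding orthonormal eigenvectors. For an optimal $x$, consider the integers

$$w_i=\Big\lfloor\frac{\sqrt K\,\mu_i\langle x,u_i\rangle}{\tau\sqrt\nu}\Big\rfloor.$$

By Cauchy-Schwarz $\sum|w_i|\le2K$, so there are only $2^{O(K)}$ candidates for $w$. For each of them, use linear programming to look for a point $x'$ of the cube at which the quantities inside the floors lie in $[w_i,w_i+1]$.

For the correct candidate, $\|M(x-x')\|_2^2\le\nu\tau^2+4\nu\tau^2$. Hence the values at $x$ and $x'$ differ by at most $2\sqrt5\,\nu\tau$. As the objective is affine in each coordinate, $x'$ can be rounded to a vertex without decreasing it. A suitable $K=O(n^2/(\epsilon^2m))$ makes the error at most $\epsilon m/2$, leaving room for the numerical error in the eigenvectors. $\square$

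**Proof of Theorem 1.2:** (i) Pseudo-expectations are usually carried through a reduction by expressing each new variable as a function of a few old ones [21]. Here the best sign of a row depends on up to $2b$ variables, and such a substitution would lose a factor of order $b$ in the level. Instead we choose the row signs at random, with biases that are trigonometric polynomials in the forms $\ell_i$. Orthogonality implies that a product of $t$ such biases is very close to a polynomial of degree $O(\sqrt{Nt})$, and this allows $t$ to be linear in $N$.

Put $N=\lfloor k/C'\rfloor$. By (1), $k\ge20C$, so $N$ is large if $C$ is. Take the system and the pseudo-expectation $\tilde E$ of Lemma 2.1(ii), of level $D=\lfloor\gamma N\rfloor$, and take $b$ from Lemma 2.4. We may assume that $\tilde E$ vanishes on the multilinear monomials of degree above $2D$. Then $|\tilde Ex_S|\le1$ for every monomial $x_S$: if $|S|\le 2D$, split $S$ into two sets of size at most $D$ and consider $(x_{S_1}\pm x_{S_2})^2$. Extend $\tilde E$ linearly to complex functions.

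For $f=\sum_S\hat f(S)x_S$ define

$$\|f\|_*=\sum_S2^{|S|}|\hat f(S)|.$$

This norm is submultiplicative, and $|\tilde Ef|\le\|f\|_*$. Write $f=f_0+f_1$, where $f_0$ is the part of degree at most $D$. Then $\tilde E|f_0|^2\ge0$, and the absolute values of the coefficients of $f_1$ add up to at most $2^{-D}\|f\|_*$. Since $|f|^2-|f_0|^2=f_1\bar f+f_0\bar f_1$, we get

$$\tilde E|f|^2\ge-2^{1-D}\|f\|_*^2. \tag{7}$$

For $\omega\in\mathbb R^p$, orthogonality gives $\sum_i\omega_i\ell_i=\sum_ec_ev_e$ with $\|c\|_2\le\|\omega\|_2$. Therefore

$$\Big\|\sum_i\omega_i\ell_i\Big\|_*\le4\|c\|_1\le4\sqrt{\Delta N}\,\|\omega\|_2. \tag{8}$$

The average of $b^2\ell_i^4$ over the signs $\xi$ is a sum of at most $3b^2$ products $v_e^2v_{e'}^2$, each of pseudo-expectation at most 16. We can thus fix $\xi$, and with it $W$, so that

$$\sum_i\tilde E\ell_i^4\le48p. \tag{9}$$

For each $\theta\in\Theta$ choose a real trigonometric polynomial $\beta_\theta$, of some large period and independent of $N$ and $b$, such that for all real $s$

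$$|\beta_\theta(s)|\le1,\qquad (s+\theta)\beta_\theta(s)\ge|s+\theta|-\tfrac12\eta^3(1+s^4). \tag{10}$$

To see that this is possible, note that outside a bounded interval the second inequality follows from the first. Take a continuous periodic function with values in $[-1,1]$ which, on this interval, equals the sign of $s+\theta$ except very near $-\theta$. A Fejér mean of sufficiently high order satisfies (10).

By the Fejér-Riesz theorem, a nonnegative trigonometric polynomial is the squared modulus of a trigonometric polynomial. So we can write $1-\beta_\theta^2=|r_\theta|^2$. For a row $u=(i,\theta)$ put

$$P_u(x)=\beta_\theta(\ell_i(x)),\qquad R_u(x)=r_\theta(\ell_i(x)).$$

Given $x$, let the row signs $z_u$ be independent with means $P_u(x)$. Let the column vector $y$ consist of $x$ and of $+1$ in all extra columns. For a function $f(x,z)$ define

$$\tilde E'f=\tilde E\big[E_z(f\mid x)\big].$$

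This functional is linear and $\tilde E'1=1$. We show that it gives a large value to $z^tWy$, and that it is almost nonnegative on squares.

*The value.* By (10) and Lemma 2.2, the function

$$g(s)=\eta\sum_\theta(s+\theta)\beta_\theta(s)-\eta^{-2}-s^2+2\eta^2(1+s^4)$$

is nonnegative on the real line. It has the form $g_0(s)+g_1(s)+sg_2(s)$, where $g_0$ is a quartic and $g_1,g_2$ are trigonometric polynomials. For a suitable constant $C_2$, its Taylor coefficients satisfy $|a_j|\le C_2^j/j!$ for $j\ge1$, and Taylor's theorem applied to $g_1$ and $g_2$ gives

$$g^+(s):=\sum_{j<2D}a_js^j+\frac{(C_2s)^{2D}}{(2D)!}\ge g(s)\ge0$$

for all real $s$. A nonnegative polynomial in one variable is a sum of squares, so $\tilde Eg^+(\ell_i)\ge0$. By (8), $\|\ell_i\|_*=O(\sqrt N)$, and therefore

$$\|g^+(\ell_i)-g(\ell_i)\|_*\le2\sum_{j\ge2D}\frac{(C_2\|\ell_i\|_*)^j}{j!}=o(1),$$

uniformly in $i$ and $b$. Thus $\tilde Eg(\ell_i)\ge-o(1)$.

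Now $z^tWy=\sqrt b\sum_{i,\theta}z_{i,\theta}(\ell_i+\theta)$. Summing over $i$ and using (2) and (9), we obtain

$$\frac\eta{\sqrt b}\,\tilde E'(z^tWy)-p\eta^{-2}\ \ge\ \tilde EQ-98\eta^2p-o(N)\ \ge\ \max Q+0.8\gamma N.$$

Together with Lemma 2.3 this gives

$$\tilde E'(z^tWy)\ge\|W\|_{\infty\mapsto1}+0.8\gamma N\sqrt b. \tag{11}$$

*Positivity.* Let $h(x,z)$ be a real multilinear polynomial of degree at most $t$, where $1\le t\le N$, whose squared coefficients add up to 1. Substituting $z_u=P_u+(z_u-P_u)$, write

$$h=\sum_Sh_S(x)\prod_{u\in S}(z_u-P_u).$$

Given $x$, the variables $z_u-P_u$ are independent, with mean zero and variance $|R_u|^2$. Hence

$$E_z(h^2\mid x)=\sum_S|f_S|^2,\qquad\text{where } f_S=h_S\prod_{u\in S}R_u. \tag{12}$$

Each monomial of $h$ contributes to at most $2^t$ of the functions $f_S$. Apart from its coefficient, each contribution is a monomial in $x$ of degree at most $t$, multiplied by at most $t$ factors $P_u$ or $R_u$ with distinct indices $u$.

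Expand these factors into exponentials. The result is a linear combination of functions $\exp(\sqrt{-1}\sum_i\omega_i\ell_i)$, with coefficients of total absolute value $e^{O(t)}$. The frequencies of $\beta_\theta$ and $r_\theta$ are bounded, and each $\ell_i$ belongs to only $|\Theta|$ rows, so $\|\omega\|_2=O(\sqrt t)$. By (8) and the inequality $\|e^f\|_*\le e^{\|f\|_*}$, each contribution has norm at most $e^{O(\sqrt{Nt})}$.

There are $O(N)$ variables, so $h$ has at most $(O(N)/t)^t\le e^{O(\sqrt{Nt})}$ monomials. It follows that $\sum_S\|f_S\|_*\le e^{C_3\sqrt{Nt}}$ for a constant $C_3$. By (7) and (12),

$$\tilde E'h^2\ge-2^{1-D}e^{2C_3\sqrt{Nt}}\ge-2^{-D/2},$$

provided $t=\lfloor c'N\rfloor$ for a sufficiently small constant $c'>0$.

Let $E_0$ be the expectation under the uniform distribution of $(x,z)$, so that $E_0h^2=1$ and $E_0(z^tWy)=0$. Then

$$\tilde E''=\frac{\tilde E'+2^{-D/2}E_0}{1+2^{-D/2}}$$

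is a pseudo-expectation of level $t$. Since $\|W\|_{\infty\mapsto1}=O(N\sqrt b)$, (11) implies

$$\tilde E''(z^tWy)\ge\|W\|_{\infty\mapsto1}+\gamma N\sqrt b/2.$$

By (3), (4) and (5), there is a graph with $n$ vertices and $m$ edges for which

$$sos_t(G)-mc(G)\ge6\epsilon'm-4\epsilon'm>\epsilon m.$$

As $t=\Omega(k)$ and $sos_t$ is nonincreasing in $t$, this proves part (i).

(ii) A pseudo-expectation of level $t+2$ defines consistent probability distributions on all sets of at most $t+2$ variables. In particular level $n$ is exact, which settles the case $k=n$.

Conditioning on $x_j$ reduces the variance of $x_i$, on average, by at least $Cov(x_i,x_j)^2$. Condition successively on $t$ variables chosen at random. The sum of all variances is at most $n$, so there is a set $T$ of fewer than $t$ variables with

$$E_{x_T}\sum_{i,j}Cov(x_i,x_j\mid x_T)^2\le n^2/t.$$

Sample $x_T$, and then sample the other variables independently from their conditional distributions. By Cauchy-Schwarz, the expected size of the resulting cut differs from the pseudo-expected size by at most $n\sqrt{m/t}$. This is at most $\epsilon m$ when $t\ge n^2/(\epsilon^2m)$. $\square$

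For the last proof we need Finner's form of Hölder's inequality [8]. If $f_1,f_2,\dots$ are finitely many nonnegative functions of independent random variables, and each variable affects at most $\mu$ of the functions, then

$$E\prod_jf_j\le\prod_j(Ef_j^\mu)^{1/\mu}. \tag{13}$$

**Proof of Theorem 1.3:** We use a random sign matrix in place of $H$, and let each answer specify about $\log q$ signs. We then truncate the payoffs, and show that this hardly changes the value of any strategy.

Given a system in $N$ variables, find the least $n$ with $k(n)\ge C''N$, where the constant $C''$ is chosen below. Then $k\le2C''N$, and $n,q\le2^{o(N)}$. With $d=\lfloor\log q\rfloor$ we have

$$\tfrac12\epsilon\sqrt{C''N}\le d\le\epsilon\sqrt{2C''N}. \tag{14}$$

We choose $C$ last, so $d/\sqrt N$ may be assumed smaller than any required constant.

Let $\xi_{ie}$ be independent random signs, and now put

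$$\ell_i(x)=\frac1{\sqrt N}\sum_e\xi_{ie}v_e(x)\quad(1\le i\le p),\qquad B(x,z)=\sqrt N\sum_{i,\theta}z_{i,\theta}(\ell_i(x)+\theta).$$

For fixed $x$ we have $E\ell_i^2=Q(x)/N\le2\Delta$ and $E\ell_i^4\le12\Delta^2$. By Lemma 2.2, the independent variables $\phi(\ell_i(x))$ have mean within $13\Delta^2\eta^2$ of $Q(x)/N$, and have uniformly subgaussian tails. Let $p$ be a sufficiently large constant multiple of $N$. With probability $1-o(1)$, their average is within $14\Delta^2\eta^2\le\gamma/2$ of $Q(x)/N$ for all $2^N$ vectors $x$. Since

$$\max_zB(x,z)=\frac{p\sqrt N}\eta\Big(\eta^{-2}+\frac1p\sum_i\phi(\ell_i(x))\Big),$$

an estimate of $\max B$ within $\gamma N^{3/2}/4$ then determines $\max Q$ within $\gamma N$.

Partition $[p]$ into $\lceil p/d\rceil$ sets $I$, and the variables into $n_2=\lceil N/d\rceil$ sets $V$, all of size at most $d$. The first player is asked one of the $n_1=|\Theta|\lceil p/d\rceil$ pairs $(I,\theta)$, and answers with $(z_{i,\theta})_{i\in I}$. The second is asked a set $V$, and answers with $(x_a)_{a\in V}$. For a constant $C_4$ independent of $C''$, there are at most $C_4N$ signs in $(x,z)$, and $n_1n_2\le C_4N^2/d^2$.

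Let $v_e^V$ be the part of $v_e$ involving the variables in $V$. For a pair of questions define

$$X=\sum_{i\in I}\sum_e\xi_{ie}\,z_{i,\theta}\,v_e^V(x),\qquad Y=\frac{\theta\sqrt N}{n_2}\sum_{i\in I}z_{i,\theta}.$$

The sum of $X+Y$ over all pairs of questions is $B(x,z)$, and $|Y|\le d^2/(\eta\sqrt N)\le d$. Let $\bar X$ be the point of $[-Kd,Kd]$ closest to $X$, where $K\ge1$ is a constant. The payoff is

$$\frac12+\frac{\bar X+Y}{4Kd}\in[0,1].$$

Fix $(x,z)$. Each $X$ is a sum of independent random signs with coefficients whose squares add up to at most $4\Delta d^2$. Thus $Z=X-\bar X$ is symmetric, and the subgaussian tail of $X/d$ gives

$$E\big[(Z/d)^2e^{|Z|/d}\big]\le\delta(K),$$

where $\delta(K)$ depends only on $K$ and $\Delta$, and tends to $0$ as $K\to\infty$. Hence for $|s|\le1/d$,

$$Ee^{sZ}=E\cosh(sZ)\le\exp(\delta(K)s^2d^2).$$

Each $\xi_{ie}$ affects at most $\mu=2|\Theta|$ of the variables $Z$. Put $\Lambda=8(C_4+2)/\gamma$, and choose $K$ so that $C_4\mu\Lambda^2\delta(K)\le1$. We may assume that $\mu\Lambda/\sqrt N\le1/d$. Applying (13) to all pairs of questions gives

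$$E\exp\Big(\pm\frac\Lambda{\sqrt N}\sum Z\Big)\le\exp\big(n_1n_2\,\mu\Lambda^2\delta(K)d^2/N\big)\le e^N.$$

By Markov's inequality, $|\sum Z|>\gamma N^{3/2}/8$ with probability at most $2e^{-(C_4+1)N}$. With probability $1-o(1)$ this happens for none of the at most $2^{C_4N}$ choices of $(x,z)$. In that case the maximum of $\sum(\bar X+Y)$ is within $\gamma N^{3/2}/8$ of $\max B$.

It remains to adjust the size of the game. We have

$$N/d\le2\log q/(C''\epsilon^2)\le2n/C'',$$

so $n_1,n_2\le n$ for large $C''$. Repeat each question of player $j$ exactly $\lfloor n/n_j\rfloor$ times, and add dummy questions with payoff $1/2$ to reach $n$. This multiplies the difference between the value and $1/2$ by a known factor of at least $1/4$. Repeat answers to reach $q$.

An estimate of the value within $\epsilon$ now gives the maximum of $\sum(\bar X+Y)$ within

$$16Kd\,n_1n_2\,\epsilon\le32KC_4N^{3/2}/\sqrt{C''}\le\gamma N^{3/2}/8,$$

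by (14), if $C''$ is large. We thus estimate $\max Q$ within $\gamma N$ in time $2^{2cC''N+o(N)}$. After amplifying the success probability as before, this contradicts Lemma 2.1(i) for $c<\gamma/(2C'')$. $\square$

## 3 Concluding remarks

- Gap-ETH can be replaced by the randomized Exponential Time Hypothesis at a logarithmic cost. By the PCP theorem of nearly linear size [6], Lemma 2.1(i) then holds with time $2^{N/(\log N)^{O(1)}}$. If $k(n)\ge\log^2n$, our reductions take time $2^{O(\sqrt N)}$. Under this additional condition, Theorems 1.1(i) and 1.3 therefore hold with the lower bound $2^{k/(\log k)^{O(1)}}$.

- Let $m=dn$ with $C^2\le d\le n/20$, and take $\epsilon=1/\sqrt d$. Theorem 1.2 shows that a linear number of levels may be needed to estimate the maximum cut within $n\sqrt d$. This is the order of magnitude by which the maximum cut of a random graph exceeds $m/2$. Our graphs are specially constructed, and the proof says nothing about random graphs themselves. For the related Sherrington-Kirkpatrick model, a lower bound of $n^{\Omega(1)}$ levels is proved in [11].

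- Our reductions are randomized, and it would be interesting to find deterministic ones. It would also be interesting to decide whether every semidefinite relaxation with error $\epsilon m$, not only those in the sum-of-squares hierarchy, must have size $2^{\Omega(k)}$.

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, Proc. CCC 2014; arXiv:1401.6848.

[2] N. Ailon and B. Chazelle, The fast Johnson-Lindenstrauss transform and approximate nearest neighbors, SIAM J. Comput. 39 (2009), 302-322.

[3] N. Alon, Approximating sparse binary matrices in the cut-norm, Linear Algebra Appl. 486 (2015).

[4] B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, Proc. FOCS 2011.

[5] V. Bhattiprolu, M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani, Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness, Proc. SODA 2019.

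[6] I. Dinur, The PCP theorem by gap amplification, J. ACM 54 (2007), Article 12.

[7] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128, 2016.

[8] H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (1992), 1893-1901.

[9] D. Fotakis, M. Lampis and V. Th. Paschos, Sub-exponential approximation schemes for CSPs: from dense to almost sparse, Proc. STACS 2016.

[10] A. M. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999).

[11] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin and G. Rajendran, Sum-of-squares lower bounds for Sherrington-Kirkpatrick via planted affine planes, Proc. FOCS 2020; arXiv:2009.01874.

[12] N. Golowich, The fine-grained complexity of approximate Nash equilibrium and free games, arXiv:2609.07136, 2026.

[13] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001), 613-622.

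[14] V. Jain, F. Koehler and A. Risteski, Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective, Proc. STOC 2019.

[15] A. Krishnan, S. Mohanty and D. P. Woodruff, On sketching the $q$ to $p$ norms, arXiv:1806.06429, 2018.

[16] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, Proc. ICALP 2017; arXiv:1607.02986.

[17] C. Mathieu and W. Schudy, Yet another algorithm for dense max cut: go greedy, Proc. SODA 2008.

[18] S. Oveis Gharan and L. Trevisan, A new regularity lemma and faster approximation algorithms for low threshold rank graphs, Theory of Computing 11 (2015); arXiv:1212.1831.

[19] C. H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes, JCSS 43 (1991), 425-440.

[20] G. Schoenebeck, Linear level Lasserre lower bounds for certain $k$-CSPs, Proc. FOCS 2008.

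[21] M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, Proc. STOC 2009.

[22] G. Yaroslavtsev, Going for speed: sublinear algorithms for dense $r$-CSPs, arXiv:1407.7887, 2014.
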